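# Walk Smoothing: Data-Dependent Certification of Robust Accuracy without Resolvability

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies a semantic transformation cheaply when it is *resolvable*, that is, closed under composition. Otherwise, the general method covers the transformed images by $\ell_2$ balls, whose number grows as $d^{m/2}$ for $m$ parameters and $d$ pixels. We show that resolvability can be dropped under two conditions: the guarantee concerns robust error over the data distribution, and the defender can sample a small step of the transformation conditionally on an image.

Our method, *walk smoothing*, takes a geometrically distributed number of such steps. For every base classifier, its error under adversarial parameters is at most an explicit factor times its error under random parameters. Let the transformation be $L$-Lipschitz on $[0,1]^m$, allow distortion $\sigma$, both in root mean square per pixel, and put $\lambda=L/\sigma$. In the worst case over transformations and data, the best factor over all smoothing schemes has order

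- $1+\lambda$ for one parameter,
- $1+\lambda^2\log d$ for two parameters,
- $1+\lambda^m d^{m/2-1}$ for each fixed $m\ge3$.

Walk smoothing attains all three. Requiring the same inequality for each input separately raises the optimum to order $1+\lambda^m d^{m/2}$. For every finite parameter set with prescribed mean-square increment bounds, walk smoothing is minimax optimal, over all image dimensions, up to an absolute constant.

## 1 Introduction

A classifier that is accurate on randomly rotated images may still fail when an adversary selects the angle [1]. Similar gaps arise for changes of viewpoint, focus and lighting. Closing the gap between random and adversarial parameters is a basic goal of certified robustness against semantic transformations.

The TSS framework of Li et al. [2] separates two cases. If the transformation is *resolvable*, noise in its parameter hides the attack, and the certificate does not involve the image dimension. If it is only *differentially resolvable*, as rotation with interpolation is, TSS adds pixel noise and certifies a grid of transformed images. With per-pixel speed $L$ and noise level $\sigma$, this grid has about $L\sqrt d/\sigma$ points per axis. On ImageNet, $\sqrt d\approx388$.

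Li et al. report that the pixel-noise case costs substantial accuracy on ImageNet. They also identify the number of non-resolvable axes as an obstacle to certifying compositions. Physical transformations are harder still, since a new view of an object is not a function of the old view. *Can smoothing turn average accuracy into worst-case accuracy for a transformation with no algebraic structure, and at what price?*

We determine this price up to constants. Our setting differs from that of TSS in two ways. We bound robust error over the data distribution and do not certify individual inputs. We also let the smoothing depend on the unlabeled data distribution, although not on the classifier or the labels.

The smoothing is a random walk. Given an image, it draws a scene and a parameter that could have produced it, changes the parameter slightly, and renders the result. It then forgets the scene and repeats. The table gives the optimal ratio of robust error to average error, with $\lambda=L/\sigma$ and constants depending only on $m$.

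| Parameters | Bound for each input (Gaussian noise is optimal) | Bound over the distribution (walk smoothing is optimal) |
|---|---|---|
| $m=1$ | $1+\lambda\sqrt d$ | $1+\lambda$ |
| $m=2$ | $1+\lambda^2d$ | $1+\lambda^2\log d$ |
| $m\ge3$ | $1+\lambda^md^{m/2}$ | $1+\lambda^md^{m/2-1}$ |

Our contributions are as follows.

1. We prove a robust error bound for every measurable transformation with a finite parameter set. It depends only on the Green's function of a Markov chain on the parameters (Theorem 1).
2. For every Lipschitz one-parameter transformation, we bound robust error by $6+24\lambda$ times the average error, in every dimension. We also give bounds for several parameters (Theorem 2) and for compositions with resolvable transformations (Lemma 2).
3. We prove matching lower bounds for all entries of the table, against all smoothing kernels with the given distortion (Theorem 3).
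4. We identify a minimax optimal smoothing, up to an absolute constant, for every finite threat model specified by mean-square increments (Theorem 4).

The results are theoretical. We report no experiments.

## 2 Background

**Resolvable Transformations.** Following [2], a transformation $\psi$ is resolvable if
$$\psi(\psi(z,\beta),\zeta)=\psi(z,\gamma_\beta(\zeta))$$
for a suitably regular map $\gamma_\beta$ that does not depend on $z$. An attack $\beta$ then only changes the law of the smoothing parameter $\zeta$. Addition of a pixel vector is resolvable, and Gaussian noise for it gives classical randomized smoothing [3].

**Reversible Chains.** Let $\mu$ be a positive probability vector on a finite set $\mathcal S$. Let $P$ be a transition matrix with $\mu(\alpha)P(\alpha,\beta)=\mu(\beta)P(\beta,\alpha)$. For $t>0$, define
$$G=(I+t(I-P))^{-1},\qquad \Gamma=\max_\alpha\frac{G(\alpha,\alpha)}{\mu(\alpha)}.$$
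The matrix $G$ describes the chain after a geometric number of steps with mean $t$. Thus $\Gamma$ compares a return probability with its equilibrium value. For a vector-valued function $f$ on $\mathcal S$, put $\bar f=\sum_\alpha\mu(\alpha)f(\alpha)$ and
$$Q(f)=\sum_\alpha\mu(\alpha)\|f(\alpha)\|^2+\frac t2\sum_{\alpha,\beta}\mu(\alpha)P(\alpha,\beta)\|f(\alpha)-f(\beta)\|^2 .$$
The next lemma is a standard form of Dirichlet's principle [4].

**Lemma 1.** *The number $\Gamma$ is the least constant such that $\max_\alpha\|f(\alpha)\|^2\le\Gamma Q(f)$ for all $f$. Moreover, $\max_\alpha\|f(\alpha)-\bar f\|^2\le(\Gamma-1)Q(f)$.*

## 3 Threat Model & Overview

We write $\|z\|$ for the Euclidean norm and $|z|=\|z\|/\sqrt d$ for the per-pixel norm on $\mathbb R^d$. The label set $\mathcal Y$ is finite and has at least two elements, and $e_y$ is the unit vector of label $y$. A base classifier $h$ is any measurable map from $\mathbb R^d$ to probability vectors on $\mathcal Y$. Positive constants $c,C$ depend at most on $m$.

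### 3.1 Threat Model and Certification Goal

**Semantic Transformations.** A random *scene* $X$ takes values in a standard Borel space and has a label $Y$. A transformation is a bounded measurable map $\phi$ from scenes and parameters to $\mathbb R^d$. We write
$$Z_\alpha=\phi(X,\alpha),\qquad\alpha\in\mathcal S.$$
The scene may be a clean digital image, as in [2]. It may also contain information that no single image reveals, such as the back of an object. An *instance* consists of $\phi$ and the law of $X$.

**Threat Model.** The adversary knows the scene, its label, the classifier and the defense. It chooses any $\alpha\in\mathcal S$. The defender sees only $Z_\alpha$.

**Definition 1 (Smoothing scheme).** A scheme consists of a Markov kernel $K$ on $\mathbb R^d$ and a probability distribution $\mu$ on $\mathcal S$. The smoothed classifier predicts the largest entry of $q(z)=\int h(z')K(z,dz')$. Draw $a\sim\mu$ independently of $(X,Y)$, and then draw $Z'\sim K(Z_a,\cdot)$. The *distortion* of the scheme is $(\mathbb E|Z'-Z_a|^2)^{1/2}$.

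**Certification Goal.** Let $v(x,y)=1$ if $y$ fails to be the unique largest entry of $q(\phi(x,\alpha))$ for some $\alpha\in\mathcal S$, and let $v(x,y)=0$ otherwise. Put
$$\varepsilon(x,y)=\int\bigl(1-q_y(\phi(x,\alpha))\bigr)\,\mu(d\alpha).$$
The *robust error* is $R=\mathbb E\,v(X,Y)$. The *average error* is
$$\varepsilon=\mathbb E\,\varepsilon(X,Y)=\mathbb E[1-h_Y(Z')].$$
We use outer expectations where suprema require them.

**Definition 2 (Amplification).** The *population amplification* of a scheme is the least $A$ such that $R\le A\varepsilon$ for all $h$ and all conditional laws of $Y$ given $X$. Its *input-wise amplification* is the least $A$ such that $v(x,y)\le A\varepsilon(x,y)$ for all $h,x,y$.

Both are at least $1$, as a classifier that is always wrong shows. The average error is an ordinary test error under data augmentation. A bound on population amplification therefore turns an ordinary test into a certificate of robust accuracy.

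**Challenges.** There are two obstacles.

- **(C1)** Without resolvability, the smoothed versions of $Z_\alpha$ and $Z_\beta$ need not overlap at all. The Neyman–Pearson argument then gives nothing.
- **(C2)** Repeating a non-resolvable transformation may accumulate errors and destroy the image.

### 3.2 Framework Overview

For (C1), an energy identity replaces overlap. It controls how much $q(Z_\alpha)$ varies with $\alpha$, on average over scenes, and Lemma 1 converts this into a bound on the maximum. For (C2), the walk is reversible with respect to the distribution of transformed images. It preserves that distribution exactly, and its mean squared displacement grows at most linearly in the number of steps.

## 4 Walk Smoothing based Certification

In this section $\mathcal S$ is finite and $(\mu,P,t)$ is as in Section 2. Let $(a,b)$ have law $\mu(\alpha)P(\alpha,\beta)$, independently of $(X,Y)$.

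**Definition 3 (Walk smoothing).** Let $W(z,\cdot)$ be a regular conditional law of $Z_b$ given $Z_a=z$. Walk smoothing is the scheme $(K,\mu)$ with
$$K=\sum_{k\ge0}\frac{t^k}{(1+t)^{k+1}}\,W^k .$$

Each step conditions on the current image alone. Successive steps may therefore use different scenes.

**Theorem 1.** *For every instance with a finite parameter set, every base classifier and every law of the labels, walk smoothing has the following properties.*

*(a) We have*
$$\mathbb E\max_{\alpha\in\mathcal S}\|q(Z_\alpha)-e_Y\|^2\le2\Gamma\varepsilon,\qquad\text{and hence}\qquad R\le4\Gamma\varepsilon.$$

*(b) With $\bar q=\sum_\alpha\mu(\alpha)q(Z_\alpha)$, we have $\mathbb E\max_\alpha\|q(Z_\alpha)-\bar q\|^2\le2(\Gamma-1)\varepsilon$.*

*(c) The output $Z'$ has the same law as $Z_a$. For every vector-valued feature map $F$ with $\mathbb E\|F(Z_a)\|^2<\infty$,*
$$\mathbb E\|F(Z')-F(Z_a)\|^2\le t\,\mathbb E\|F(Z_a)-F(Z_b)\|^2 .$$

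The proof is in Appendix A. It does not use boundedness of $\phi$, so it also applies to images with Gaussian noise.

The factor $\Gamma$ does not depend on the transformation, the data or $d$. Part (b) remains informative when $\varepsilon$ is large: if $\Gamma$ is close to $1$, the adversary can barely change the class probabilities on most scenes. Part (c) holds simultaneously for pixels and for every square-integrable perceptual embedding. It also shows when retraining is unnecessary.

**Corollary 1.** *Let $\operatorname{err}(h)=\mathbb E[1-h_Y(Z_a)]$. For every bounded measurable $F:\mathbb R^d\to\mathbb R^{\mathcal Y}$,*
$$\varepsilon\le\operatorname{err}(h)+4\,\mathbb E\|F(Z_a)-e_Y\|^2+t\,\mathbb E\|F(Z_a)-F(Z_b)\|^2.$$

The defender need not know $F$. It is enough that some accurate predictor varies slowly along the transformation.

## 5 Lipschitz Transformations

### 5.1 Composition with Resolvable Transformations

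Let $\psi$ be resolvable and let $\zeta$ be independent smoothing noise. Suppose that, for every $\beta$ in an attack set $\mathcal B$, the law of $\gamma_\beta(\zeta)$ has a density $r_\beta$ with respect to the law of $\zeta$, and that $\mathbb E\,r_\beta(\zeta)^2\le H$.

**Lemma 2.** *Suppose that a scheme for the scenes $(X,\zeta)$ and images $\psi(Z_\alpha,\zeta)$ has smoothed probabilities $\tilde q$ and average error $\varepsilon$ satisfying*
$$\mathbb E\sup_\alpha\|\tilde q(\psi(Z_\alpha,\zeta))-e_Y\|^2\le B\varepsilon.$$
*Then $q(z)=\mathbb E_\zeta\,\tilde q(\psi(z,\zeta))$ has the same average error on the images $Z_a$, and*
$$\mathbb E\sup_{\alpha\in\mathcal S,\ \beta\in\mathcal B}\|q(\psi(Z_\alpha,\beta))-e_Y\|^2\le HB\varepsilon .$$

For additive parameters with noise $\mathcal N(0,\tau^2I)$ and attacks $\|\beta\|\le r$, we have $H=e^{r^2/\tau^2}$. For additive blur with exponential noise of mean $\tau$ and $0\le\beta\le r$, we have $H=e^{r/\tau}$. Resolvable axes applied last thus cost a factor that does not involve $d$.

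### 5.2 Certifying a Continuum of Parameters

Let $\mathcal S=[0,1]^m$. We call $\phi$ *$L$-Lipschitz* if
$$|\phi(x,\alpha)-\phi(x,\beta)|\le L\|\alpha-\beta\|\qquad\text{for all }x,\alpha,\beta.$$
Bilinear rotation with the circular mask of [2] is an example, for a suitable $L$.

Fix a noise level $\tau>0$ and a walk length $s>0$, and set
$$n=\lceil L\sqrt{md}/\tau\rceil,\qquad t=s^2n^2 .$$
Divide $[0,1]^m$ into $n^m$ equal cubes, and let $\mu$ be uniform on their centers. The chain $P$ chooses one of the $2m$ axis directions uniformly and moves one grid step. It stays in place if the step would leave the grid.

Our scheme first adds $\xi\sim\mathcal N(0,\tau^2I)$. It then applies walk smoothing for the scenes $(X,\xi)$ and images $Z_\alpha+\xi$. Write
$$\kappa_1(d)=1,\qquad\kappa_2(d)=\log d,\qquad\kappa_m(d)=d^{m/2-1}\quad(m\ge3).$$

**Theorem 2.** *For every $L$-Lipschitz instance, this scheme has distortion at most $\tau+sL$. Against all $\alpha\in[0,1]^m$, it satisfies $R\le4e^{1/4}\Gamma\varepsilon$, where*
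$$\Gamma\le\sum_{k\in\mathbb Z^m,\ \|k\|_\infty<n}\frac1{1+2s^2\|k\|^2/m}. \tag{1}$$
*In particular:*

*(a) If $m=1$, then $R\le(6+12/s)\,\varepsilon$, for every $d$ and every $\tau>0$.*

*(b) If $d\ge2$, $\tau=\sigma/2$ and $s=\sigma/(2L)$, then the distortion is at most $\sigma$, and*
$$R\le C\bigl(1+\lambda^m\kappa_m(d)\bigr)\varepsilon,\qquad\lambda=L/\sigma .$$

The proof is in Appendix B. The three rates reflect the singularity of the Brownian Green's function on the diagonal. It is bounded in dimension one, logarithmic in dimension two, and polynomial from dimension three onward.

For one parameter, the pixel noise can be arbitrarily small without changing the factor. Only the number of steps increases.

The speed $L$ may itself grow with resolution for sharp images, but Corollary 1 lets us avoid it. Suppose that $m=1$ and that some bounded predictor $F$ has, on the noisy images, squared loss $\ell_F$ and root-mean-square increments at most $L_F\|\alpha-\beta\|$. With $\operatorname{err}(h)$ also measured on the noisy images,
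$$R\le(6+12/s)\bigl(\operatorname{err}(h)+4\ell_F+s^2L_F^2\bigr).$$

### 5.3 Discussion

**Computing the Certificate.** Draw $M$ independent labeled test scenes and smooth one randomly transformed image of each. Let $\hat\varepsilon$ be the observed mean of $1-h_Y(Z')$. Chernoff's bound gives
$$\varepsilon\le2\hat\varepsilon+\frac{2\log(1/\delta)}M$$
with probability at least $1-\delta$. This uses one classifier evaluation per scene, with no evaluation over the parameter grid.

**Sampling the Walk.** The main cost is sampling from $W$. In Theorem 2(b), the expected number of steps is at most $4md$ when $n\ge2$, and no steps are needed when $n=1$. We assume exact conditional sampling and do not show how to learn the sampler.

In one case no model is needed. Suppose that $\mathcal S$ is finite and each $\phi_\alpha=\phi(\cdot,\alpha)$ is a bijection of the image space preserving the law of $X$. Then $(a,b)$ is independent of $Z_a$. A step of Definition 3 is simply $z\mapsto\phi_b(\phi_a^{-1}(z))$ with a fresh pair $(a,b)$.

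**An Inexact Data Model.** Suppose that a scheme has population amplification $A$ for a model distribution of scenes, at total variation distance $\Delta$ from the true one. Attach the same conditional label law to both. Since $v(x,y)$ and $\varepsilon(x,y)$ lie in $[0,1]$, the true errors satisfy
$$R\le A(\varepsilon+\Delta)+\Delta .$$
The model error is therefore not multiplied by the size of the grid.

## 6 Optimality of Walk Smoothing

In the lower bounds, $K$ and $\mu$ are arbitrary and may depend on the instance. The kernel need not be additive, reversible or efficiently samplable.

### 6.1 The Cost of Each Parameter

Let $A^*_{\rm pop}$ be the supremum, over $L$-Lipschitz instances on $[0,1]^m$ with images in $\mathbb R^d$, of the infimum of population amplification over schemes with distortion at most $\sigma$. Define $A^*_{\rm in}$ in the same way using input-wise amplification.

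**Theorem 3.** *For all $m\ge1$, $d\ge2m$ and $\lambda=L/\sigma>0$,*
$$A^*_{\rm pop}\asymp1+\lambda^m\kappa_m(d),\qquad A^*_{\rm in}\asymp1+\lambda^md^{m/2},$$
*with constants depending only on $m$. Walk smoothing attains the first rate, and Gaussian smoothing attains the second.*

The second rate is the grid size in TSS. It shows that averaging over scenes is necessary for our improvement. A classifier tailored to one scene can concentrate its errors on a tiny set of that scene's parameters. Theorem 1 limits how often a single classifier can do this across the distribution.

For a fixed, sufficiently large amplification, the largest tolerable $L$ has order $\sigma$, $\sigma/\sqrt{\log d}$ and $\sigma d^{1/m-1/2}$ in the three regimes. The hard instances are constructed for the proof, and we do not claim that a particular natural transformation attains these bounds.

### 6.2 Arbitrary Finite Threat Models

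Let $\mathcal S$ be finite. Let $\rho$ be a symmetric function on $\mathcal S^2$ that vanishes on the diagonal and is positive elsewhere. Consider all instances, in all dimensions, such that
$$\mathbb E|Z_\alpha-Z_\beta|^2\le\rho(\alpha,\beta)^2\qquad\text{for all }\alpha,\beta. \tag{2}$$
Let $A^*(\rho,\sigma)$ be the supremum over these instances of the best population amplification at distortion at most $\sigma$. Let $\Gamma^*(\rho,\sigma)$ be the infimum of $\Gamma$ over all $(\mu,P,t)$ with $t\,\mathbb E\rho(a,b)^2\le\sigma^2$.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every finite $\mathcal S$, every such $\rho$ and every $\sigma>0$,*
$$c\,\Gamma^*(\rho,\sigma)\le A^*(\rho,\sigma)\le4\,\Gamma^*(\rho,\sigma).$$

In this minimax sense, choosing the best smoothing reduces to choosing a reversible chain on the parameters. Appendix C shows that this is a finite-dimensional convex problem and turns its dual solution into a hard instance.

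## 7 Related Work

**Certified Robustness against Semantic Transformations.** TSS [2] is our starting point. Lemma 2 follows its separation of resolvable and non-resolvable axes, and we use its idea of absorbing the distance to a grid by Gaussian noise. Its exponential smoothing for blur suggested the geometric stopping time.

Fischer et al. [5] absorb interpolation error with pixel noise and give both individual and distributional guarantees. Later smoothing methods treat deformations [6], surrogate networks [7] and camera motion [8]. Deterministic verifiers use bounds on the transformation and the network [9, 10]. These methods check a given model, whereas Theorem 1 bounds the robust error of every smoothed classifier in terms of its average error.

**Guarantees over a Distribution.** The closest guarantee is that of Kumar et al. [11], who certify population accuracy with one noisy evaluation per input. Their method uses a pointwise total variation bound, obtained for transformations that compose additively. Zargarbashi et al. [12] calibrate cheap proxies for existing certificates and obtain marginal guarantees.

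Głuch and Urbanke [13] convert accurate classifiers into $\ell_2$-robust ones using padded partitions. Feige et al. [14] study inference under a known distribution with boundedly many corruptions per input. Niazi et al. [15] align Gaussian noise with the data, holding the covariance fixed for each certificate. To our knowledge, the rates in Theorem 3 and the characterization in Theorem 4 are new.

**Markov Chains and Capacity.** Walks on data appear in denoising autoencoders [16], and Dao et al. [17] model augmentation by a chain of geometric length. Resolvent energy identities and Lemma 1 are classical [4, 18]. Theorem 1(c) is Ball's Markov type inequality for Hilbert space [19] at a geometric time. Our contribution is to combine these tools for the posterior walk, so that its energy controls a maximum over each scene's attack set.

The change of behavior at dimension two also occurs in Laplacian learning [20]. The duality in Theorem 4 is related to the study of processes under increment conditions [21]. Our lower bounds share with those for $\ell_p$ smoothing [22, 23] the observation that a limited noise budget leaves some directions weakly perturbed.

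## 8 Conclusion

Given a conditional sampler, robust accuracy over a distribution can be certified without any composition law for the transformation. For Lipschitz transformations, one parameter costs a factor independent of dimension, two cost a logarithm, and each further parameter costs a factor $\sqrt d$. These costs are optimal in the worst case for smoothing with bounded distortion. Learning the sampler, shortening the walk, and finding natural conditions that remove the loss for three or more parameters remain open.

---

**Appendix A** proves the general certification results. **Appendix B** proves the upper bounds for Lipschitz transformations. **Appendix C** proves the lower bounds.

## A Proofs for the General Certification Framework

### A.1 Proof of Lemma 1

By summing over coordinates, it suffices to treat scalar $f$. The operator $M=I+t(I-P)$ is self-adjoint and positive definite on $L^2(\mu)$, and $Q(f)=\langle f,Mf\rangle_\mu$.

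Put $\delta_\alpha=\mathbf 1_{\{\alpha\}}/\mu(\alpha)$. Cauchy–Schwarz gives
$$f(\alpha)^2=\langle f,\delta_\alpha\rangle_\mu^2\le Q(f)\,\langle\delta_\alpha,G\delta_\alpha\rangle_\mu=Q(f)\,\frac{G(\alpha,\alpha)}{\mu(\alpha)},$$
with equality for $f=G\delta_\alpha$.

For the second claim, write $f(\alpha)-\bar f=\langle f,\delta_\alpha-1\rangle_\mu$ and apply the same inequality. Since $G1=1$,
$$\langle\delta_\alpha-1,G(\delta_\alpha-1)\rangle_\mu=G(\alpha,\alpha)/\mu(\alpha)-1.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

Let $\nu$ be the law of $Z_a$. The pair $(Z_a,Z_b)$ is exchangeable. Hence $W$ preserves $\nu$ and is a self-adjoint contraction on $L^2(\nu)$. For square-integrable $F$,
$$\langle F,(I-W)F\rangle_\nu=\tfrac12\,\mathbb E\|F(Z_a)-F(Z_b)\|^2. \tag{3}$$
Summing the geometric series gives $K=(I+t(I-W))^{-1}$. Thus $q=Kh$ satisfies
$$t(I-W)q=h-q. \tag{4}$$

Apply $Q$ to the random function $f(\alpha)=q(Z_\alpha)-e_Y$. The label cancels in its increments. By (3), (4) and the independence of $(a,b)$ from $(X,Y)$,
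$$\begin{aligned}
\mathbb E\,Q(f)&=\mathbb E\|q(Z_a)-e_Y\|^2+\langle q,h-q\rangle_\nu\\
&=1-2\,\mathbb E\,q_Y(Z_a)+\langle q,h\rangle_\nu\\
&\le2\varepsilon .
\end{aligned}$$
The last step holds because two probability vectors have inner product at most $1$. Lemma 1 now gives the expectation bounds in (a) and (b).

If $q_{y'}\ge q_y$ for some $y'\ne y$, then
$$\|q-e_y\|^2\ge(1-q_y)^2+q_y^2\ge\tfrac12. \tag{5}$$
Markov's inequality gives $R\le4\Gamma\varepsilon$.

For (c), $K$ preserves $\nu$ because $W$ does. The operator $I-W$ is positive semidefinite, and $1-(1+tx)^{-1}\le tx$ for $x\ge0$. By the spectral theorem,
$$\mathbb E\|F(Z')-F(Z_a)\|^2=2\langle F,(I-K)F\rangle_\nu\le2t\langle F,(I-W)F\rangle_\nu .$$
Equation (3) completes the proof. $\blacksquare$

### A.3 Proof of Corollary 1

Draw $Y'$ from the conditional law of $Y$ given $Z_a$, evaluated at $Z'$. Then $(Z',Y')$ has the law of $(Z_a,Y)$, so
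$$\varepsilon=\mathbb E[1-h_Y(Z')]\le\operatorname{err}(h)+\mathbb P(Y\ne Y').$$
Put $\ell=\mathbb E\|F(Z_a)-e_Y\|^2$ and $D=t\,\mathbb E\|F(Z_a)-F(Z_b)\|^2$. Apply the triangle inequality in $L^2$ along $e_Y,F(Z_a),F(Z'),e_{Y'}$. By Theorem 1(c),
$$\mathbb P(Y\ne Y')=\tfrac12\,\mathbb E\|e_Y-e_{Y'}\|^2\le\tfrac12\bigl(2\sqrt\ell+\sqrt D\bigr)^2\le4\ell+D.\qquad\blacksquare$$

### A.4 Proof of Lemma 2

The average errors agree by Fubini's theorem. Resolvability and $\mathbb E\,r_\beta(\zeta)=1$ give
$$q(\psi(Z_\alpha,\beta))-e_Y=\mathbb E_\zeta\bigl[r_\beta(\zeta)\bigl(\tilde q(\psi(Z_\alpha,\zeta))-e_Y\bigr)\bigr].$$
By Cauchy–Schwarz, its squared norm is at most
$$H\,\mathbb E_\zeta\sup_{\alpha'}\|\tilde q(\psi(Z_{\alpha'},\zeta))-e_Y\|^2.$$
This bound does not depend on $(\alpha,\beta)$. Take the supremum and then the expectation. $\blacksquare$

## B Proofs for Lipschitz Transformations

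### B.1 Proof of Theorem 2

**Distortion.** Adding $\xi$ has distortion $\tau$. A grid step changes the noisy image by at most $L/n$ in per-pixel norm. By Theorem 1(c), the walk has distortion at most $\sqrt t\,L/n=sL$. The triangle inequality gives $\tau+sL$.

**Robust error.** Every $\alpha$ is within $\sqrt m/(2n)$ of a grid point $\alpha'$. Hence $\|Z_\alpha-Z_{\alpha'}\|\le\tau/2$. Apply Theorem 1(a) on the grid, and then Lemma 2 with $\psi(z,\beta)=z+\beta$, $\|\beta\|\le\tau/2$ and $H=e^{1/4}$. This gives
$$\mathbb E\sup_{\alpha\in[0,1]^m}\|q(Z_\alpha)-e_Y\|^2\le2e^{1/4}\Gamma\varepsilon .$$
By (5), $R\le4e^{1/4}\Gamma\varepsilon$.

**The Green's function.** For $k\in\{0,\dots,n-1\}^m$, let $z(k)$ be the number of nonzero entries. The functions
$$\alpha\mapsto2^{z(k)/2}\prod_{i=1}^m\cos(\pi k_i\alpha_i)$$
form an orthonormal eigenbasis of $P$ in $L^2(\mu)$. Their eigenvalues for $I-P$ are
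$$\frac1m\sum_i\bigl(1-\cos(\pi k_i/n)\bigr)\ge\frac{2\|k\|^2}{mn^2}.$$
The square of the $k$th eigenfunction is at most $2^{z(k)}$, the number of vectors obtained from $k$ by changing signs. Expanding $\langle\delta_\alpha,G\delta_\alpha\rangle_\mu$ in this basis proves (1).

**The rates.** For $m=1$,
$$\Gamma\le1+2\int_0^\infty\frac{dx}{1+2s^2x^2}=1+\frac{\pi}{\sqrt2\,s}.$$
This proves (a), and also (b) for $m=1$.

For $m\ge2$, grouping the terms of (1) by $j=\|k\|_\infty$ gives
$$\Gamma\le1+C\sum_{j=1}^{n-1}\frac{j^{m-1}}{1+s^2j^2}.$$
In (b), we have $s=1/(2\lambda)$ and $n-1\le2\lambda\sqrt{md}$, so $s(n-1)\le\sqrt{md}$.

If $m=2$, the terms with $j\le1/s$ sum to at most $s^{-2}$. The others sum to at most $s^{-2}(1+\log\sqrt{2d})$. Thus $\Gamma\le1+C\lambda^2\log d$.

If $m\ge3$, the sum is at most $s^{-2}(n-1)^{m-2}\le C\lambda^md^{m/2-1}$. $\blacksquare$

### B.2 Upper Bounds in Theorem 3

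The population bound is Theorem 2(b).

For the input-wise bound, take $K(z,\cdot)=\mathcal N(z,\sigma^2I)$. Let $\mu$ be uniform on the grid with $n=\lceil\lambda\sqrt{md}\rceil$. If $v(x,y)=1$, then $q_y(\phi(x,\alpha))\le1/2$ for some $\alpha$. The image at a nearest grid point is within Euclidean distance $\sigma/2$. The two Gaussians therefore have total variation distance at most $1/(2\sqrt{2\pi})<1/4$.

At that grid point $q_y\le3/4$, and so $\varepsilon(x,y)\ge1/(4n^m)$. The input-wise amplification is at most $4n^m\le C(1+\lambda^md^{m/2})$. $\blacksquare$

## C Proofs of the Lower Bounds

### C.1 Auxiliary Lemmas

Fix a scheme and a finite measurable partition of $\mathbb R^d$. A point $z$ is *retained* if $K(z,\cdot)$ gives the cell of $z$ probability greater than $1/2$. A scene $x$ *occupies* a cell if that cell contains a retained point $\phi(x,\alpha)$.

**Lemma 3.** *The expected number of occupied cells is at most the population amplification. For every scene, the number of occupied cells is at most the input-wise amplification.*

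*Proof.* Give all scenes label $1$. For a cell $E$, let $h$ predict $2$ on $E$ and $1$ elsewhere. Every scene that occupies $E$ has $v(x,1)=1$. Population amplification $A$ therefore implies
$$\mathbb P(X\text{ occupies }E)\le A\,\mathbb P(Z'\in E).$$
Sum over the cells. The same argument with a fixed scene proves the second claim. $\blacksquare$

The lemma also applies after averaging over partitions chosen independently of the scene. We use two further observations.

**Retention.** Suppose that, for a random point and partition, the smoothed output leaves the cell of the point with probability at most $p$. By Markov's inequality, the point is retained with probability at least $1-2p$.

**Circles.** Our images lie on a product of at most $d/2$ circles. Embed each circle by arclength as a round circle in its own coordinate plane, and set unused coordinates to zero. This embedding is $1$-Lipschitz for the Euclidean product of the arc distances.

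We extend partitions of the product to $\mathbb R^d$ by projecting each coordinate pair to a nearest point on its circle, with a fixed rule for ties. For $z$ on the product and $z'\in\mathbb R^d$, let $D_i$ be the arc distance in circle $i$ from $z$ to the projection of $z'$. Projection at most doubles the Euclidean distance from a point of the circle. Arc distance is at most $\pi/2$ times chord length. Hence
$$\sum_iD_i^2\le\pi^2\|z-z'\|^2\le10\,d\,|z-z'|^2. \tag{6}$$
If a circle is cut into arcs of length $\eta$ with a uniform offset, two points at arc distance $D$ are separated with probability at most $D/\eta$.

Below, $(K,\mu)$ is any scheme with distortion at most $\sigma$ on the instance being constructed. Whenever an integer $J$ or $k$ defined by rounding down equals zero, the desired bound follows from $A\ge1$.

### C.2 Input-Wise Bounds and Three or More Parameters

Set
$$N=\lfloor d/(2m)\rfloor\ge d/(4m),\qquad\eta=28m\sigma,\qquad J=\lfloor L\sqrt d/\eta\rfloor.$$
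Take $N$ blocks of $m$ circles, each of length $J\eta$. A scene consists of a uniform point $U$ on their product and an independent uniform block index $j$. The image $Z_\alpha$ is obtained by adding $J\eta\alpha$ to block $j$ of $U$.

The instance is $L$-Lipschitz. For every $\alpha$, the image $Z_\alpha$ is uniform and independent of $j$. Thus, whatever $\mu$ is, (6) gives $\sum_i\mathbb ED_i^2\le10d\sigma^2$ for a uniform input.

Let $\mathcal P_j$ partition each circle of block $j$ into arcs of length $\eta$, with random offsets, and ignore the other blocks. For fixed $\alpha$, Cauchy–Schwarz bounds the probability that smoothing moves $Z_\alpha$ out of its cell in the scene's own partition $\mathcal P_j$ by
$$\frac1{N\eta}\sum_{i=1}^{mN}\mathbb ED_i\le\frac{\sqrt{mN}\sqrt{10d}\,\sigma}{N\eta}\le\frac{\sqrt{40}\,m\sigma}{\eta}\le\frac14 .$$

The $J^m$ parameters in $\{0,1/J,\dots,(J-1)/J\}^m$ give distinct cells of $\mathcal P_j$. Each corresponding image is retained with probability at least $1/2$. On average, a scene therefore occupies at least $J^m/2$ cells of its own partition.

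By Lemma 3, the input-wise amplification is at least $J^m/2$. Summing the population statement of Lemma 3 over the $N$ partitions shows that the population amplification is at least $J^m/(2N)$. Thus
$$A^*_{\rm in}\ge c(1+\lambda^md^{m/2}),\qquad A^*_{\rm pop}\ge c(1+\lambda^md^{m/2-1}). \tag{7}$$
It remains to improve the population bound for $m=1$ and $m=2$.

### C.3 One Parameter

Set $\eta=24\sigma$ and $J=\lfloor L/\eta\rfloor$. Take $\lfloor d/2\rfloor\ge d/3$ circles of length $J\eta$. With $U$ uniform on their product, let
$$Z_\alpha=U+J\eta\alpha\,(1,\dots,1).$$
The instance is $L$-Lipschitz, and every $Z_\alpha$ is uniform.

By (6), some circle has $\mathbb ED_i\le\sqrt{30}\,\sigma\le\eta/4$. Cut it into $J$ equal arcs with a random offset. The parameters $0,1/J,\dots,(J-1)/J$ give distinct cells, and each image is retained with probability at least $1/2$. Lemma 3 gives amplification at least $J/2$. Hence $A^*_{\rm pop}\ge c(1+\lambda)$.

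### C.4 Two Parameters

For bounded $d$, (7) suffices. We may therefore assume that $n=\lfloor\sqrt{d/6}\rfloor\ge32$. Then $6n^2\le d\le24n^2$. We will choose integers $J\ge1$ and $1\le k\le\log n$. In particular, $k\le n/8$. Put
$$\eta=300\sigma\sqrt k,\qquad\eta'=360\sigma .$$

**A logarithmic spike.** On $\mathbb R^2/n\mathbb Z^2$, with the quotient sup-distance, define
$$u(w)=\max\Bigl\{0,\ 1-\frac{\log(1+\|w\|_\infty)}{\log\sqrt n}\Bigr\}.$$
This function equals $1$ only at zero, and it is nonzero at no more than $4n$ lattice points. There are $O(r+1)$ lattice points at distance between $r$ and $r+1$ from any point. Hence, for almost every $w$,
$$\sum_{p\in(\mathbb Z/n\mathbb Z)^2}\|\nabla u(w-p)\|^2\le\frac C{\log^2n}\sum_{0\le r\le\sqrt n}\frac1{r+1}\le\frac C{\log n}. \tag{8}$$

**The instance.** For $w\in\mathbb R^2$, define a random point $\Xi(w)$ on $3n^2$ circles. All random choices are independent.

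- There are $n^2$ *spike circles* of length $2\eta$. Coordinate $i$ is $\eta(U_i+u(w-p_i))$. The $U_i$ are uniform bits, and $i\mapsto p_i$ is a uniform bijection onto $(\mathbb Z/n\mathbb Z)^2$.
- There are $n^2$ pairs of *position circles* of length $J\eta'$. Pair $j$ equals $V_j+\eta'w/n$, with $V_j$ uniform. If $J=1$, omit the term $\eta'w/n$.

For $w\in\mathbb Z^2$, the law of $\Xi(w)$ does not depend on $w$. Call it $\nu_0$.

Let $\chi:\mathbb R\to\mathbb R$ equal the nearest integer within distance $1/4$ of an integer, and interpolate linearly elsewhere. It is $2$-Lipschitz. Let $\theta$ be independent and uniform on $[-1,0]^2$, and apply $\chi$ coordinatewise to define
$$Z_\alpha=\Xi\bigl(\chi(Jn\alpha+\theta)\bigr).$$
The scene consists of all these random choices. Its images include $\Xi(w)$ for every *site* $w\in\{0,\dots,Jn-1\}^2$. By (8) and $n\le\sqrt d$, the per-pixel Lipschitz constant is at most
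$$C_0J\sigma\bigl(\sqrt{k/\log n}+\mathbf 1_{\{J>1\}}\bigr) \tag{9}$$
for an absolute constant $C_0$.

For every $\alpha$, the argument of $\Xi$ is a lattice point with probability $1/4$. The law of $Z_a$ therefore dominates $\nu_0/4$. For an input with law $\nu_0$, (6) gives
$$\sum_i\mathbb ED_i^2\le40d\sigma^2\le960n^2\sigma^2. \tag{10}$$

**The partition.** Independently choose a uniform $k$-subset $I$ of the spike circles and a uniform pair of position circles. On each circle in $I$, record the nearer of the two points $0$ and $\eta$. On the position pair, record arcs of length $\eta'$ with random offsets.

Call a site $w$ *clean* if $u(w-p_i)=1$ for one $i\in I$ and $u(w-p_{i'})=0$ for all other $i'\in I$. A union bound gives
$$\mathbb P(w\text{ is clean})\ge\frac k{n^2}\Bigl(1-\frac{4k}n\Bigr)\ge\frac k{2n^2}.$$

Distinct clean sites give distinct cells. Indeed, the record on $I$ is $(U_i)_{i\in I}$ with one bit flipped, and the flipped bit determines $w$ modulo $n$. Distinct sites that agree modulo $n$ are separated by the position pair.

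**Retention at clean sites.** Fix a site $w$. Let $E$ be the set of spike circles on which $\Xi(w)$ equals $0$ or $\eta$. Its size is deterministic and at least $n^2-4n\ge n^2/2$.

Let $i_*$ be the index with $p_{i_*}\equiv w$. Flipping a uniform bit does not change its law, so, given $\Xi(w)$, the index $i_*$ is uniform on $E$. The site is clean exactly when $I\subseteq E$ and $i_*\in I$. It follows that, conditionally on cleanness, $\Xi(w)$ still has law $\nu_0$, and $I$ is a uniform $k$-subset of $E$ given $\Xi(w)$.

Changing a spike record requires $D_i\ge\eta/2$. By (10) and Cauchy–Schwarz, the conditional probability of leaving the cell is at most
$$\frac{2k}{n^2}\cdot\frac4{\eta^2}\cdot960n^2\sigma^2+\frac{\sqrt{2n^2}\sqrt{960n^2\sigma^2}}{n^2\eta'}\le\frac{7680}{90000}+\frac{44}{360}<\frac14 .$$
Thus a clean site is retained with conditional probability at least $1/2$. The expected number of occupied cells is at least
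$$(Jn)^2\cdot\frac k{2n^2}\cdot\frac12=\frac{J^2k}4 .$$

**Choice of parameters.** If $\lambda\ge2C_0$, take $k=\lfloor\log n\rfloor$ and $J=\lfloor\lambda/(2C_0)\rfloor$. Otherwise, take $J=1$ and $k=\lfloor\lambda^2\log n/(4C_0^2)\rfloor$. In both cases (9) is at most $L$. Lemma 3 and $A\ge1$ give
$$A^*_{\rm pop}\ge c(1+\lambda^2\log d).$$
This completes the proof of Theorem 3. $\blacksquare$

### C.5 Proof of Theorem 4

By (2) and Theorem 1(c), every admissible $(\mu,P,t)$ gives distortion at most $\sigma$. Theorem 1(a) then proves the upper bound.

**The dual problem.** For $\alpha\ne\beta$, write $\omega(\alpha,\beta)=t\mu(\alpha)P(\alpha,\beta)$. Let $\Omega$ be the compact convex set of pairs $(\mu,\omega)$ in which $\mu$ is a probability vector, $\omega$ is symmetric and nonnegative, and
$$\sum_{\alpha\ne\beta}\omega(\alpha,\beta)\rho(\alpha,\beta)^2\le\sigma^2.$$
Every such pair with $\mu>0$ comes from an admissible chain: choose $t$ large and put the remaining transition probability on the diagonal. The form $Q=Q_{\mu,\omega}$ is linear in $(\mu,\omega)$.

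Let $\mathcal U$ be the compact set of functions $f:\mathcal S\to[0,1]$ with $\max f=1$. Taking absolute values does not increase $Q$, so Lemma 1 gives $1/\Gamma=\min_{f\in\mathcal U}Q(f)$. By continuity,
$$\kappa:=\frac1{\Gamma^*(\rho,\sigma)}=\max_{(\mu,\omega)\in\Omega}\ \min_{f\in\mathcal U}Q_{\mu,\omega}(f).$$

Apply the minimax theorem to $\Omega$ and the probability measures on $\mathcal U$. It yields a random $f\in\mathcal U$ with $\mathbb E\,Q_{\mu,\omega}(f)\le\kappa$ for all $(\mu,\omega)\in\Omega$. Concentrating $\mu$ on one point, or $\omega$ on one unordered pair, gives
$$\mathbb Ef(\alpha)^2\le\kappa,\qquad\mathbb E(f(\alpha)-f(\beta))^2\le2\kappa\rho(\alpha,\beta)^2/\sigma^2 .$$
Consequently, $u=\max\{2f-1,0\}$ satisfies
$$\max u=1,\qquad\mathbb P(u(\alpha)\ne0)\le4\kappa,\qquad\mathbb E(u(\alpha)-u(\beta))^2\le8\kappa\rho(\alpha,\beta)^2/\sigma^2. \tag{11}$$

**The instance.** Set
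$$k=\lfloor1/(2600\kappa)\rfloor,\qquad d=2k,\qquad\eta^2=\sigma^2/(4\kappa).$$
Take $k$ circles of length $2\eta$. The scene consists of independent copies $u_1,\dots,u_k$ of $u$ and an independent uniform $U\in\{0,1\}^k$. On circle $i$, let $Z_\alpha$ have coordinate $\eta(U_i+u_i(\alpha))$. By (11),
$$\mathbb E|Z_\alpha-Z_\beta|^2\le\tfrac12\eta^2\cdot8\kappa\rho(\alpha,\beta)^2/\sigma^2=\rho(\alpha,\beta)^2,$$
so (2) holds.

**Occupied cells.** Let $\nu_0$ be uniform on $\{0,\eta\}^k$, and partition by the nearest point of this set on each circle. For each $\alpha$, all $u_i(\alpha)$ vanish with probability at least $1-4k\kappa\ge1/2$, independently of $U$. Hence the law of $Z_a$ dominates $\nu_0/2$, for every $\mu$.

By (6), an input with law $\nu_0$ has $\sum_i\mathbb ED_i^2\le40k\sigma^2$. It leaves its cell with probability at most $160k\sigma^2/\eta^2=640k\kappa$. It is therefore retained with probability at least $1-1280k\kappa$.

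Let $\alpha_i$ be the first maximizer of $u_i$ in a fixed ordering of $\mathcal S$. By independence and (11), all $u_j(\alpha_i)$ with $j\ne i$ vanish with probability at least $1-4k\kappa$. On this event, $Z_{\alpha_i}$ is the point obtained from $\eta U$ by flipping bit $i$.

These $k$ flipped points are distinct, and each has law $\nu_0$. The expected number of occupied cells is thus at least
$$k(1-1284k\kappa)\ge k/2.$$
By Lemma 3, every scheme with distortion at most $\sigma$ has population amplification at least
$$\max\{1,k/2\}\ge\frac{k+1}3\ge\frac{\Gamma^*(\rho,\sigma)}{7800}.\qquad\blacksquare$$
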